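\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\STr}{STr}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A_{n,N}}
\newcommand{\MA}{\mathscr A}
\newcommand{\mi}{\mathsf i}
\newcommand{\mo}{\mathsf o}
\newcommand{\Lk}[1]{\mathrm{(L}_{#1}\mathrm{)}}

\begin{document}

\title[The algebra of functional renormalization from three vertices]{A three-vertex derivation of the algebra of functional renormalization for multi-trace multi-matrix models}
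\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ensembles of $n\geq1$ Hermitian matrices of size $N$ with multi-trace interactions. P\'erez-S\'anchez proved that if the Wetterich equation can be expanded in $\mathrm U(N)$-invariants, and each term of the expansion is the effective vertex of its one-loop ribbon graph, then the Hessians are multiplied in an explicit algebra $M_n(\mathcal A_{n,N},\star)$. We give a short proof of this theorem for all $n$ and $N$, with traces of words treated as formal variables, as in the original. It rests on two facts: shrinking a propagator preserves the effective vertex, and the pairing defined by loops with two vertices is nondegenerate. One identity, for loops with three vertices, then determines all the multiplication rules at once. Associativity and the entry-wise form of the product are obtained as consequences.
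\end{abstract}

\maketitle

\section{Introduction and motivation}

In the Functional Renormalization Group, the dependence of the effective action on the scale is described by the Wetterich equation \cite{Wet}. For matrix ensembles the scale is the matrix size $N$ \cite{EK}, and the equation takes the form
\[
\partial_t\Gamma_N=\frac12\STr\Big(\frac{\partial_tR_N}{\Hess\Gamma_N+R_N}\Big),\qquad t=\log N,
\]
where $R_N$ is an infrared regulator. The right-hand side is evaluated as a power series in the Hessian, so one has to know how Hessians are multiplied. Theorem 2.11 of \cite{PS} says that, when the series can be written in $\mathrm U(N)$-invariants, its one-loop structure allows only one product. The purpose of this note is to give a simpler proof of that theorem.

Section \ref{sec:terms} contains the definitions and the statement, and Section \ref{sec:proof} the proof, which uses no outside result. Appendix \ref{app} treats the variant in which traces are evaluated on given matrices.

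\subsection{The origin of the algebra}
The product $\star$ was found by P\'erez-S\'anchez \cite{PS0}, through computations with matrix entries in a proof of the Wetterich equation. He used the one-loop structure as a test for $\beta$-functions in \cite{PS1}, and showed in \cite{PS} that it characterizes $\star$.

The argument of \cite[\S3]{PS} is the only earlier proof of this characterization that we know of. It has four cases, one for each multiplication rule. In each case a graph with two vertices gives the trace of the product, and the expressions with that trace are listed. The wrong ones are then excluded by graphs with three or four vertices. The cases rely on partial conclusions of one another, and a diagram of implications is needed to show that the reasoning is not circular.

\subsection{On the present proof}
Write $\langle x_1,\dots,x_k\rangle$ for the effective vertex of the loop formed by summands $x_1,\dots,x_k$ of Hessians, and let $\circ$ be the unknown product. The one-loop structure evaluates the supertrace of $(x\circ y)\circ z$ in two ways, as $\langle x\circ y,z\rangle$ and as $\langle x,y,z\rangle$. Shrinking a propagator turns the latter into $\langle x\star y,z\rangle$. So $x\circ y=x\star y$ as soon as the pairing $\langle\,\cdot\,,\cdot\,\rangle$ is nondegenerate, and nondegeneracy is checked with two explicit vertices $z$.

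Shrinking propagators and testing with a further vertex both occur already in \cite{PS}. That edge contraction preserves the boundary of a ribbon graph is standard; see \cite{Dou} for an operadic treatment. The idea of identifying an open diagram by the values of its closures is that of the universal construction \cite{BHMV,Kho} and of syntactic algebras \cite{Reu}. Marking a position in a cyclic word by a long run of one letter is a familiar device in combinatorics on words. What we add is the nondegeneracy of this particular pairing (Lemma \ref{lem:probe}) and the observation that it replaces the whole case analysis.

\section{Terminology and main statement}\label{sec:terms}

The setting is that of \cite[\S2]{PS}. Integers $n,N\geq1$ are fixed throughout.

\subsection{Marked vertices and the noncommutative Hessian}

\begin{itemize}
\item \emph{Words} are formed from the letters $X_1,\dots,X_n$ and span the free algebra $\C_{\langle n\rangle}$. The empty word is $1$, and $|P|$ is the length of a word $P$.

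\item $\T$ is the polynomial ring over $\C$ with one variable $\Tr w$ for each nonempty word $w$ up to rotation. We put $\Tr1=N$. A \emph{vertex} is a monomial of $\T$, that is, a product of traces. An action is a formal linear combination of vertices.

\item $\A$ is the free $\T$-module on the symbols $P\otimes Q$ and $P\boxtimes Q$, where $P,Q$ are words. It is the space $\C_{\langle n\rangle}^{\otimes2}\oplus\C_{\langle n\rangle}^{\boxtimes2}$ of \cite[Def.~2.8]{PS}, with the trace coefficients, which are implicit there, written out.

\item $\MA=M_n(\A)$ is the space in which Hessians and their powers lie. For now it is only a vector space. The matrix units are denoted by $e_{ab}$.
\end{itemize}

A \emph{marked vertex} is a vertex in which two different occurrences of letters have been chosen, an \emph{entry} and an \emph{exit}. We write $\mi_a$ for an entry with letter $X_a$ and $\mo_b$ for an exit with letter $X_b$. The marks lie either in one trace or in two, and we identify
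\begin{equation}\label{dict}
t\,\Tr(\mi_a\,Q\,\mo_b\,P)=e_{ab}\,t\,P\otimes Q,\qquad
t\,\Tr(\mi_aP)\Tr(\mo_bQ)=e_{ab}\,t\,P\boxtimes Q,
\end{equation}
where $t$ is the product of the unmarked traces. In this way \emph{the marked vertices form a $\C$-basis of $\MA$}. The \emph{noncommutative Hessian} of a vertex is the sum of all its markings. This is the Hessian of \cite[Eq.~(2.2) and Def.~2.9]{PS}.

\subsection{One-loop graphs, effective vertices}

A ribbon graph consists of vertices and of \emph{propagators}, which join some occurrences of equal letters in pairs. Its boundary is traversed as follows. Start in a gap between letters and move along the trace in its cyclic order, recording each unpaired letter. On reaching a paired letter, jump to its partner and continue just after the partner. Every gap lies on exactly one of the resulting closed walks.

The \emph{effective vertex} of the graph is the product of $\Tr w$ over all closed walks, $w$ being the recorded word \cite[Def.~2.2]{PS}. A trace that meets no propagator is thus left unchanged, and a walk that records nothing gives a factor $N$.

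A graph is \emph{one-loop} if collapsing each vertex, with all of its traces, to a point leaves a $2$-edge-connected graph with first Betti number one \cite[Def.~2.6]{PS}. In other words, it leaves a cycle. After choosing a first vertex and a direction, the one-loop graphs are therefore the following ones.

\begin{definition}
Given marked vertices $x_1,\dots,x_k$, $k\geq1$, join the exit of $x_j$ to the entry of $x_{j+1}$ for every $j$ modulo $k$. Let $\langle x_1,\dots,x_k\rangle\in\T$ be the effective vertex of this graph, or $0$ if two marks to be joined carry different letters. Extend the bracket $\C$-multilinearly to $\MA$.
\end{definition}

The bracket is invariant under cyclic permutations of its arguments. For $k=1$ there are two walks through the marked traces if the marks share a trace, and one if they do not. By \eqref{dict},
\begin{equation}\label{tadpole}
\langle e_{ab}\,t\,P\otimes Q\rangle=\delta_{ab}\,t\,\Tr P\,\Tr Q,\qquad
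\langle e_{ab}\,t\,P\boxtimes Q\rangle=\delta_{ab}\,t\,\Tr(PQ).
\end{equation}

\subsection{The one-loop structure and the main result}

Let $\circ:\MA\times\MA\to\MA$ be a $\C$-bilinear product and $\STr:\MA\to\T$ a $\C$-linear map, both unknown. Products without brackets are evaluated from the left. The first assumption of \cite{PS} is that the right-hand side of the Wetterich equation is the series of $\mathrm U(N)$-invariants
\begin{equation}\label{series}
\sum_{k\geq0}\bar h_k\,\frac{(-1)^k}{2}\,\STr\big\{(\Hess\Gamma_N^{\mathrm{Int}})^{\circ k}\big\}.
\end{equation}
Here $\Gamma_N^{\mathrm{Int}}$ is the interaction part of the action, and the scalars $\bar h_k$ carry all dependence on the regulator. Expanding the $k$-th power gives coupling constants times terms $\STr(x_1\circ\dots\circ x_k)$, with marked vertices $x_j$. The second assumption is the \emph{one-loop structure}: for arbitrary interactions, each of these terms is the effective vertex of its one-loop graph. That is, for each $k\geq1$,
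\begin{equation}
\STr(x_1\circ\dots\circ x_k)=\langle x_1,\dots,x_k\rangle\qquad\text{for all marked vertices }x_1,\dots,x_k.\tag{$\mathrm L_k$}
\end{equation}
By multilinearity, $\Lk{k}$ then holds for all $x_1,\dots,x_k\in\MA$.

Define a $\T$-bilinear product $\star$ on $\A$ by the following rules, for words $P,Q,U,W$:
\begin{subequations}\label{star}
\begin{align}
(U\otimes W)\star(P\otimes Q)&=PU\otimes WQ,\\
(U\boxtimes W)\star(P\otimes Q)&=U\boxtimes PWQ,\\
(U\otimes W)\star(P\boxtimes Q)&=WPU\boxtimes Q,\\
(U\boxtimes W)\star(P\boxtimes Q)&=\Tr(WP)\,U\boxtimes Q.
\end{align}
\end{subequations}
Extend it to $\MA$ by $(x\star y)_{ac}=\sum_{b}x_{ab}\star y_{bc}$.

\begin{theorem}[{cf.\ \cite[Thm.~2.11]{PS}}]\label{thm}
Let $n,N\geq1$. If the series \eqref{series} has the one-loop structure, then its powers are taken in $M_n(\A,\star)$. More precisely:
\begin{enumerate}
\item If $\circ$ and $\STr$ satisfy $\Lk2$ and $\Lk3$, then $x\circ y=x\star y$ for all $x,y\in\MA$.
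\item Conversely, $\star$ is associative, and it satisfies $\Lk k$ for every $k\geq1$ with the supertrace $\STr x=\langle x\rangle$ given by \eqref{tadpole}. This is the only supertrace allowed by $\Lk1$.
\end{enumerate}
\end{theorem}

\begin{remark}[On the hypothesis]\label{rem:hyp}
Condition $\Lk k$ is the form in which the one-loop structure is used in \cite[\S3]{PS}. There, one summand of a product of up to four Hessians is isolated, and its trace is equated with the effective vertex of the corresponding graph. The vanishing for unequal letters is contained in the assumption, made there, that $\MA$ is a matrix algebra. Neither that assumption nor associativity is needed here.

No condition on the total sum \eqref{series} could replace this term-by-term reading. The opposite product $x\circ y=y\star x$ has the same powers as $\star$, but it differs from $\star$ even for $n=1$, since $1\otimes X_1$ and $1\boxtimes1$ do not commute. It also satisfies $\Lk1$ and $\Lk2$, so $\Lk3$ cannot be omitted.
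\end{remark}

\begin{remark}[On the admissible vertices]
Every vertex occurs in a real action, together with its adjoint, so self-adjointness does not restrict the $x_j$. The kinetic vertices $\Tr X_a^2$ are admitted in $\Lk k$, as they are in \cite[Eq.~(2.26)]{PS}. This costs nothing if traces act as scalars, as they do in \cite{PS}: apply $\Lk k$ to the interaction $\Tr X_1\cdot\Tr X_a^2$ and cancel the unmarked trace.
\end{remark}

\section{The proof of the main statement}\label{sec:proof}

\begin{lemma}[Shrinking a propagator]\label{lem:shrink}
For $k\geq2$ and $x_1,\dots,x_k\in\MA$,
\[
\langle x_1,x_2,x_3,\dots,x_k\rangle=\langle x_1\star x_2,x_3,\dots,x_k\rangle.
\]
\end{lemma}

\begin{proof}
We may assume that the $x_j$ are marked vertices. We may also assume that the exit of $x_1$ and the entry of $x_2$ carry the same letter, since otherwise both sides vanish. Denote these two marks by $\bullet$. They lie in different traces $\Tr(\bullet A)$ and $\Tr(\bullet B)$, where $A$ and $B$ may contain other marks.

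A boundary walk that reaches the end of $A$ continues at the beginning of $B$, and one that reaches the end of $B$ continues at the beginning of $A$. This is also how walks run in $\Tr(AB)$. Hence the replacement
\[
\Tr(\bullet A)\Tr(\bullet B)\longmapsto\Tr(AB)
\]
preserves the effective vertex. It merges $x_1$ and $x_2$ into one vertex, with the entry $\mi$ of $x_1$ and the exit $\mo$ of $x_2$. Unmarked traces are carried along, and on the others it reads
\begin{align*}
\Tr(\bullet\,U\,\mi\,W)\cdot\Tr(\bullet\,Q\,\mo\,P)&\longmapsto\Tr(\mi\,WQ\,\mo\,PU),\\
\Tr(\mi\,U)\Tr(\bullet\,W)\cdot\Tr(\bullet\,Q\,\mo\,P)&\longmapsto\Tr(\mi\,U)\Tr(\mo\,PWQ),\\
\Tr(\bullet\,U\,\mi\,W)\cdot\Tr(\bullet\,P)\Tr(\mo\,Q)&\longmapsto\Tr(\mi\,WPU)\Tr(\mo\,Q),\\
\Tr(\mi\,U)\Tr(\bullet\,W)\cdot\Tr(\bullet\,P)\Tr(\mo\,Q)&\longmapsto\Tr(WP)\Tr(\mi\,U)\Tr(\mo\,Q).
\end{align*}
By \eqref{dict}, these lines are the rules \eqref{star}. So the merged vertex is $x_1\star x_2$.
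\end{proof}

\begin{lemma}[Nondegeneracy]\label{lem:probe}
If $d\in\MA$ and $\langle d,z\rangle=0$ for all $z\in\MA$, then $d=0$.
\end{lemma}

\begin{proof}
Write an entry of $d$ as a finite sum over pairs of words,
\[
d_{ab}=\sum\big(f_{P,Q}\,P\otimes Q+g_{P,Q}\,P\boxtimes Q\big),\qquad f_{P,Q},\,g_{P,Q}\in\T.
\]
Choose $m\geq1$ larger than the length of every word in this expression, including the words inside the coefficients. Put
\[
R=X_1^{m}X_n,\qquad S=X_1^{2m}X_n.
\]
Lemma \ref{lem:shrink} gives $\langle d,z\rangle=\langle d\star z\rangle$. So, by \eqref{star} and \eqref{tadpole},
\begin{align*}
0=\langle d,\,e_{ba}\,R\otimes S\rangle&=\sum f_{P,Q}\Tr(PR)\Tr(QS)+\sum g_{P,Q}\Tr(PRQS),\\
0=\langle d,\,e_{ba}\,S\boxtimes R\rangle&=\sum g_{P,Q}\Tr(PR)\Tr(QS)+\sum f_{P,Q}\Tr(PRQS).
\end{align*}
Regard these as polynomials in the traces of words longer than $m$, which do not occur in $f_{P,Q}$ or $g_{P,Q}$. In each line the first sum is quadratic and the second is linear. It is therefore enough to show that the monomial $\Tr(PR)\Tr(QS)$ determines the pair $(P,Q)$, for then all $f_{P,Q}$ and $g_{P,Q}$ vanish.

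The two factors are told apart by $|PR|\leq2m<|QS|$. If $n=1$, their lengths determine $P$ and $Q$. If $n\geq2$, the last letter of $R$ is the only $X_n$ in the cyclic word $PR$ that is immediately preceded by $X_1^m$, because $|P|<m$. This locates $R$ in the cyclic word and so determines $P$. The same argument recovers $Q$ from the cyclic word $QS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
(1) For all $x,y,z\in\MA$, we use $\Lk2$, $\Lk3$ and Lemma \ref{lem:shrink}, in this order, to get
\begin{equation}\label{key}
\langle x\circ y,z\rangle=\STr\big((x\circ y)\circ z\big)=\langle x,y,z\rangle=\langle x\star y,z\rangle.
\end{equation}
By Lemma \ref{lem:probe}, $x\circ y=x\star y$.

(2) Applying Lemma \ref{lem:shrink} $k-1$ times gives $\langle x_1,\dots,x_k\rangle=\langle x_1\star\dots\star x_k\rangle$. This is $\Lk k$ for $\STr x=\langle x\rangle$, and $\Lk1$ is this very formula for $\STr$. By cyclic invariance, Lemma \ref{lem:shrink} applies to any two neighbouring arguments. Hence
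\[
\langle(x\star y)\star w,z\rangle=\langle x,y,w,z\rangle=\langle x\star(y\star w),z\rangle
\]
for all $z$, and Lemma \ref{lem:probe} gives associativity.
\end{proof}

\begin{example}
Both kinds of test vertex in Lemma \ref{lem:probe} are needed when $n=1$. The element $X_1\otimes1-1\otimes X_1$ then pairs to zero with every $S\boxtimes R$, and $X_1\boxtimes1-1\boxtimes X_1$ pairs to zero with every $R\otimes S$.
\end{example}

\section{Conclusion}

The four rules \eqref{star} are four ways of writing the single operation $\Tr(\bullet A)\Tr(\bullet B)\mapsto\Tr(AB)$. If the flow is given by the series \eqref{series} and has the one-loop structure term by term, then \eqref{key} forces the product of Hessians to be this operation. Loops with two and three vertices suffice to fix it, and the resulting product is correct for loops of every length. As in \cite{PS}, the existence of the expansion \eqref{series} is an assumption, and nothing is asserted about the coefficients $\bar h_k$.

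\appendix
\section{On evaluation at a fixed matrix size}\label{app}

Theorem \ref{thm} compares effective vertices as formal products of traces. If they are compared only as numbers, the product is still determined as an operator on matrices. This variant is not used above.

Fix a tuple $\mathbb X$ of $n$ Hermitian $N\times N$ matrices and evaluate all words and traces at $\mathbb X$. Define a linear map $\rho:\MA\to\operatorname{End}(M_N(\C)^n)$ as follows. The operators $\rho(e_{ab}\,t\,P\otimes Q)$ and $\rho(e_{ab}\,t\,P\boxtimes Q)$ send $(H_1,\dots,H_n)$ to the tuple whose $a$-th component is
\[
t\,QH_bP\qquad\text{and}\qquad t\,P\Tr(QH_b),
\]
respectively, and whose other components vanish. Such operators underlie the index formulas of \cite{PS0}, and are familiar from the calculus of trace polynomials \cite{JLS}.

\begin{proposition}
If $\Lk2$ and $\Lk3$ hold after evaluation at $\mathbb X$, then $\rho(x\circ y)=\rho(x\star y)=\rho(x)\rho(y)$ for all $x,y\in\MA$.
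\end{proposition}

\begin{proof}
The four compositions corresponding to \eqref{star} send $H$ to
\[
WQHPU,\qquad U\Tr(PWQH),\qquad WPU\Tr(QH),\qquad \Tr(WP)\,U\Tr(QH).
\]
Thus $\rho(x\star y)=\rho(x)\rho(y)$. The maps $H\mapsto QHP$ and $H\mapsto P\Tr(QH)$ have operator traces $\Tr P\Tr Q$ and $\Tr(PQ)$. Thus $\tr\rho(x)$ is the value of $\langle x\rangle$ at $\mathbb X$, where $\tr$ is the operator trace. The Hilbert--Schmidt adjoints of these two maps are $H\mapsto Q^*HP^*$ and $H\mapsto Q^*\Tr(P^*H)$, where $P^*$ is the reversed word. So the image of $\rho$ is closed under adjoints.

Put $d=x\circ y-x\star y$. By \eqref{key} evaluated at $\mathbb X$ and Lemma \ref{lem:shrink}, $\tr(\rho(d)\rho(z))=0$ for every $z$. Choosing $z$ with $\rho(z)=\rho(d)^*$ gives $\rho(d)=0$.
\end{proof}

\end{document}
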